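# AN ALTERNATING METHOD FOR UNIVERSAL COMPLETION OF LOCALLY REGULAR MATRICES WITH SAMPLE SIZE LINEAR IN THE RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restricted isometry property lets one measurement operator recover all low-rank matrices stably, but it never holds when entries are missing. We prove a uniform guarantee of the same kind for matrix completion. It covers the $\mu$-incoherent $n\times n$ matrices of rank $r$ that are *locally regular* with fixed constants: on the observed positions of each row and column, the corresponding singular subspace is well conditioned and has little energy on any small fraction of those positions. With high probability, a single random set of $O(n(\mu r+\log n))$ positions works for all such matrices at once. The matrix may be chosen after the positions, a small constant fraction of the samples in every row and column may be erased adversarially, and bounded noise is amplified by only a constant factor. Recovery is by a polynomial-time alternating method, with no dependence on the condition number of the matrix. If the requirement on small fractions is dropped, then for $r\ge C\log n$ uniqueness fails on random patterns of expected degree between $Cr$ and $\min\{r^2,n/2\}$.

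## 1. Introduction.

This paper concerns the matrix completion problem, in which a matrix $M\in\mathbb R^{n\times n}$ of small rank $r$ is to be computed from its entries on a set $\Omega\subset[n]\times[n]$. The basic model is

$$\min_{W\in\mathbb R^{n\times n}}\ \operatorname{rank}(W),\quad\text{s.t. } W_{ij}=M_{ij},\ \forall (i,j)\in\Omega. \tag{1.1}$$

For general linear measurements, the standard tool is the restricted isometry property (RIP) [18]. Its guarantee is *universal*: one set of $O(nr)$ Gaussian measurements recovers every rank-$r$ matrix stably [5]. Shen and Liu [20] proposed an alternating minimization method for (1.1). They proved that its accumulation points are local minimizers under the RIP and a singular value gap. However, if $(i,j)\notin\Omega$, sampling annihilates the rank-one matrix $e_ie_j^\top$, so their hypothesis excludes every nontrivial completion problem. We ask whether entry sampling has a universal and stable recovery theory of its own, with a sample size linear in $r$.

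The theory that began with [6, 7] does not answer this question, because it fixes $M$ before $\Omega$ is drawn. In that setting, $O(\mu rn\log n)$ entries are now known to suffice for $\mu$-incoherent matrices, both for nuclear norm minimization [12, 24] and for a nonconvex method [13]; see also [3].

A universal guarantee needs some condition that relates $M$ to $\Omega$, since under incoherence alone a fixed pattern must contain order $n^2$ entries [1, 13]. The closest earlier work is that of Bhojanapalli and Jain [1]. They consider expander patterns and incoherent matrices whose singular factors are nearly isotropic on subsets of rows, and their recovery statement requires order $\mu^2r^2n$ entries. Liu, Liu, Yuan and Wang [17] study the conditioning of the singular subspaces on the observed part of each row and column. Their global recovery statement requires that part to carry more than three quarters of the energy. The deterministic bounds of [14] give approximate recovery only.

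Robustness has had similar losses. The tolerated fraction of adversarial erasures in [8] is at most of order $1/(\mu r)$. Noise is amplified by a factor of order $\sqrt n$ in [4]. Kelner, Li, Liu, Sidford and Tian [15] reduced this factor to $r^{1.5+o(1)}$ for a matrix and noise fixed before sampling, and noted that they knew of no information-theoretic obstacle to a constant.

We call a matrix locally regular if it is incoherent and, on the observed positions of each row and column, the corresponding singular subspace is well conditioned and spread out (Definition 2.2). With the constants of that definition fixed, our results are as follows.

- With high probability, one random pattern of $O(n(\mu r+\log n))$ entries permits polynomial-time completion of **every** locally regular matrix. A small constant fraction of the samples in each row and column may be erased adversarially, and the error is at most a constant times a given bound on the noise (Theorems 2.9 and 3.1).
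- Matrices with uniformly random singular subspaces are locally regular at the optimal sample size $O(n(r+\log n))$, for all such erasures and all ranks up to a small constant times $n$ (Corollary 3.2).
- Incoherence and local conditioning alone do not suffice. For $r\ge C\log n$ they fail to give uniqueness on random patterns of expected degree between $Cr$ and $\min\{r^2,n/2\}$ (Proposition 3.3).

Several ideas come from earlier work. Completing most of the matrix and then repairing a few rows and columns is the strategy of [15]. That algorithm uses fresh random samples and a weaker notion of spread, and it is much faster than ours. Passing from local to global properties through expansion is the principle of expander codes [21], applied to spread subspaces in [11]. The Rademacher bound for the nuclear norm ball goes back to [22].

The main difficulty here is that the iterates depend on $\Omega$, and we have no efficient way to certify that their subspaces are spread. We arrange that spread is needed only for the true subspaces and for finitely many vectors that the algorithm can compute.

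Section 2 presents the method and its deterministic analysis. Section 3 treats random patterns and the necessity of the hypotheses. Section 4 concludes.

## 2. New method.

Fix a nominal degree $d\le n$ and put $p=d/n$. Write $\Omega_i=\{j:(i,j)\in\Omega\}$ and $\Omega^j=\{i:(i,j)\in\Omega\}$. For $S\subset[n]$, let $D_S$ be the diagonal projector onto the coordinates in $S$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_*$ the nuclear norm. For a set $A$ of positions, $\mathcal P_A$ sets the entries outside $A$ to zero. Define

$$\|X\|_A=p^{-1/2}\|\mathcal P_AX\|_{\rm F},\qquad q(X,Y)=p^{-1}\langle\mathcal P_\Omega X,Y\rangle-\langle X,Y\rangle .$$

The matrix $[X]_a$ is obtained by clipping every entry of $X$ to $[-a,a]$. The data are

$$B=\mathcal P_\Omega(M+\Xi),\qquad \|\Xi\|_\Omega\le\eta, \tag{2.1}$$

where the noise $\Xi$ is arbitrary and the bound $\eta$ is known.

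The parameters are $\nu\ge1$, $\kappa\ge1$ and $\beta\in(0,1]$. A constant $\theta=\theta(\kappa)\in(0,1/(4\kappa)]$ will be fixed in the proof of Theorem 2.9. Put

$$\alpha=10^{-4}\beta^2,\qquad \delta=\theta^3\alpha^2 .$$

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $\kappa$ and **not** on the choice of $\theta$.

**DEFINITION 2.1.** *The pattern $\Omega$ is admissible if $d\ge\max\{32,\nu/\theta\}$ and both $\Omega$ and its transpose have the following properties.*

*(P1) Every column contains at least $3d/4$ positions.*

*(P2) Every nonempty subset of $\Omega$ lying in at most $\alpha n$ columns has a nonempty row with at most $\beta d$ positions, or a nonempty column with at most $8$ positions.*

*(P3) If $a,b>0$, $\|X\|_*\le an\sqrt\nu$ and $\|Y\|_*\le bn\sqrt\nu$, then $|q([X]_a,[Y]_b)|\le\delta abn^2$.*

**DEFINITION 2.2.** *The matrix $M$ is $(\nu,\kappa,\beta)$-locally regular on $\Omega$ if every $x$ in its row space satisfies, for all $i$,*

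*(M1) $\ \|x\|_\infty^2\le(\nu/n)\|x\|^2$,*

*(M2) $\ \kappa^{-1}p\|x\|^2\le\|D_{\Omega_i}x\|^2\le\kappa p\|x\|^2$,*

*(M3) $\ \|D_Sx\|^2\le\theta p\|x\|^2$ whenever $S\subset\Omega_i$ and $|S|\le\beta d$,*

*and every $x$ in its column space satisfies the same conditions with the sets $\Omega^j$.*

Condition (M1) is standard incoherence with $\nu=\mu r$, and it implies $r\le\nu$. The constant $\kappa$ is unrelated to the singular values of $M$, which are unrestricted.

For the rest of this section, $\Omega$ is admissible and $M$ is locally regular on $\Omega$. Let $U$ and $V$ be orthonormal bases of the column and row spaces of $M$. Every statement below has a transposed version, which we use freely.

**LEMMA 2.3.** *Let $|J|\le\alpha n$. The positions of $\Omega$ in the columns $J$ can be partitioned, in polynomial time, into a set $A_1(J)$ with at most $\beta d$ positions per row and a set $A_2(J)$ with at most $8$ positions per column. Moreover, for all $x$ in the row space of $M$,*

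$$\|D_Jx\|^2\le2\theta\|x\|^2. \tag{2.2}$$

*Proof.* Apply (P2) to the positions not yet assigned. If it supplies a row, move the remaining positions of that row to $A_1(J)$. If it supplies a column, move those of that column to $A_2(J)$. Repeat until none remain. No row or column is used twice, so the bounds hold.

By (P1), each column in $J$ has at least $3d/4-8\ge d/2$ positions in $A_1(J)$. Hence (M3) gives

$$\frac d2\|D_Jx\|^2\le\sum_{(i,j)\in A_1(J)}x_j^2\le n\theta p\|x\|^2=\theta d\|x\|^2.\qquad\square$$

Our iterates have the form $Z=LWR^\top$, with three $n\times n$ factors that are updated in turn. As in [20], $W$ is a filled-in matrix. The factors $L$ and $R$ take the place of the projectors onto its leading singular subspaces. The useful feature of this form is that, whatever $L$ is, the rows of $M-LM$ lie in the row space of $M$. Conditions (M2) and (M3) therefore apply to them.

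The factor $L$ ranges over the convex set

$$\mathcal L=\Big\{L:\ \|L\|^2\le2,\quad \|e_i^\top L\|^2\le\frac{2\nu}n\ \ \forall i,\quad \|D_{\Omega^j}L\|^2\le2\kappa p\ \ \forall j\Big\}.$$

The factor $R$ ranges over the set $\mathcal R$ defined in the same way with the sets $\Omega_i$.

**LEMMA 2.4.** *Let $L\in\mathcal L$, let $E$ be any matrix, and let $A$ have at most $8$ positions per column. Then*

$$\begin{aligned}
\|LE\|_{\rm F}^2&\le2\|E\|_{\rm F}^2,&\qquad \|LE\|_\Omega^2&\le2\kappa\|E\|_{\rm F}^2,\\
\|LE\|_*^2&\le2\nu\|E\|_{\rm F}^2,& \|LE\|_A^2&\le16\theta\|E\|_{\rm F}^2.
\end{aligned}\tag{2.3}$$

*Furthermore, if $|I|\le\alpha n$, there is $L^*\in\mathcal L$ such that*

$$L^*D_I=0,\qquad L^*M=M,\qquad \|D_SL^*\|\le2\sqrt\theta\ \text{ whenever }|S|\le\alpha n. \tag{2.4}$$

*Proof.* The first two bounds follow column by column. The third follows from $\|LE\|_*\le\|L\|_{\rm F}\|E\|_{\rm F}$ and $\|L\|_{\rm F}^2\le2\nu$. For the fourth, use $(LE)_{ij}^2\le(2\nu/n)\|Ee_j\|^2$ and $\nu/d\le\theta$.

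By the transpose of (2.2), all eigenvalues of $U^\top D_{I^c}U$ are at least $1-2\theta\ge1/2$. Thus $K=(U^\top D_{I^c}U)^{-1}U^\top D_{I^c}$ satisfies $\|K\|^2\le2$. Take $L^*=UK$. The two identities in (2.4) are immediate. Also $\|D_SL^*\|^2\le2\|D_SU\|^2$ for every $S$, so all the norm bounds follow from (M1), (M2) and (2.2). $\square$

**Exceptional rows and columns.** For $L\in\mathcal L$ and a set $I$ of rows, put $L_0=D_{I^c}L$ and

$$\mathcal J(L,I)=\big\{j:\ \lambda_{\min}\big(p^{-1}L_0^\top D_{\Omega^j}L_0-L_0^\top L_0\big)<-10\theta\big\}. \tag{2.5}$$

These are the columns whose samples underestimate some vector in the range of $L_0$. For each $j\in\mathcal J(L,I)$, take a unit eigenvector $y_j$ for this least eigenvalue, and set

$$x_j=L_0y_j,\qquad S_j=\{i:(x_j)_i^2>2/(\alpha n)\}.$$

Since $\|x_j\|^2\le2$, we have $|S_j|\le\alpha n$.

We say that $(L,I)$ *passes the test* if $\|D_{S_j}x_j\|\le3\sqrt\theta$ for all these $j$. Otherwise the test returns one offending set $S=S_j$, and this set satisfies $\|D_SL\|>3\sqrt\theta$.

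For $R\in\mathcal R$ we use the transposed test with no columns removed, and denote its exceptional set of rows by $\mathcal I(R)$. Finally, let $\mathcal H(Z)$ be the set of rows that contribute more than $2\|B-Z\|_\Omega^2/(\alpha n)$ to $\|B-Z\|_\Omega^2$. Clearly $|\mathcal H(Z)|\le\alpha n/2$.

**The $W$ subproblem.** Suppose that $Z$, $L$, a row set $I$, a column set $J$ and an error scale $\varepsilon$ are given. Put

$$h=\frac{3\sqrt\kappa\,\varepsilon}{\sqrt\theta\,\alpha n},\qquad \Omega^\circ=\Omega\cap(I^c\times J^c).$$

We solve

$$\begin{aligned}
\min_{G,E}\quad&\|B-Z-G-LE\|_{\Omega^\circ}^2\\
\text{s.t.}\quad&\|E\|_{\rm F}\le\varepsilon,\qquad\|G\|_*\le3\sqrt\nu\,\varepsilon,\\
&\|G-[G]_h\|_{\rm F}\le5\sqrt\theta\,\varepsilon,\qquad\|G-[G]_h\|_\Omega\le5\sqrt\theta\,\varepsilon,
\end{aligned}\tag{2.6}$$

and set

$$W=Z+D_{I^c}(G+LE)D_{J^c}. \tag{2.7}$$

Problem (2.6) is convex, because $|t-[t]_h|=(|t|-h)_+$ is nonnegative and convex.

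**The factor subproblems.** Let $\Omega'=\Omega\setminus A_1(J)$, and let $\mathcal S$ be a list of sets returned by the test. The left subproblem is

$$\begin{aligned}
\min_{L\in\mathcal L}\quad&f(L):=\|B-LW\|_{\Omega'}^2+\frac{\theta\varepsilon^2}{\nu}\|L\|_{\rm F}^2\\
\text{s.t.}\quad&LD_I=0,\qquad\|D_SL\|\le2\sqrt\theta\quad\forall S\in\mathcal S.
\end{aligned}\tag{2.8}$$

The right subproblem is its transpose. It uses $\mathcal R$, $B^\top$ and $W^\top$, with the roles of $I$ and $J$ exchanged.

To *solve* any of these convex problems means to find a feasible point whose value is within $\theta^2\varepsilon^2/(4\nu)$ of the minimum. The complete method is as follows.

---

**Algorithm 1: Alternating completion and repair**

1. Input $\Omega,B,d,\nu,\kappa,\beta,\eta$ and a tolerance $\tau>0$.
2. Set $Z=L=R=0$, $I=\mathcal H(0)$, $J=\emptyset$ and $\varepsilon=\varepsilon_0:=\sqrt\kappa(\|B\|_\Omega+\eta)$.
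3. If $\varepsilon\le\max\{\eta/\sqrt\theta,\tau\}$, stop and output $Z$.
4. Compute $W$ by (2.6)–(2.7).
5. Starting with an empty list, solve the right subproblem for $R_+$ and test $R_+$. While the test fails, append the returned set and repeat.
6. Starting with an empty list, solve (2.8) for $L_+$. Set $Z_+=L_+WR_+^\top$ and $I_+=\mathcal I(R_+)\cup\mathcal H(Z_+)$, and test $(L_+,I_+)$. While the test fails, append the returned set and repeat.
7. Replace $(Z,L,R,I,J,\varepsilon)$ by $(Z_+,L_+,R_+,I_+,\mathcal J(L_+,I_+),\varepsilon/2)$ and go to step 3.

---

We first show that passing the test forces the exceptional set to be small.

**LEMMA 2.5.** *If $L\in\mathcal L$ and $(L,I)$ passes the test, then $|\mathcal J(L,I)|\le\alpha n/2$.*

*Proof.* Let $X$ have columns $x_j$ for $j\in\mathcal J(L,I)$ and zero columns elsewhere. Put $a^2=2/(\alpha n)$. By (2.3), $\|X\|_*\le\sqrt{2\nu n}\le an\sqrt\nu$. For each exceptional $j$, the test and (2.5) give respectively

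$$\|[x_j]_a\|^2\ge\|x_j\|^2-9\theta,\qquad p^{-1}\|D_{\Omega^j}[x_j]_a\|^2\le\|x_j\|^2-10\theta .$$

Subtracting, summing over $j$ and applying (P3), we obtain

$$\theta|\mathcal J(L,I)|\le-q([X]_a,[X]_a)\le\delta a^2n^2=2\theta^3\alpha n.$$

The claim follows because $\theta\le1/4$. $\square$

Call the state $(Z,L,R,I,J)$ *valid at scale $\varepsilon$* if the following two conditions hold.

(a) $L\in\mathcal L$, $R\in\mathcal R$, $I=\mathcal I(R)\cup\mathcal H(Z)$, $J=\mathcal J(L,I)$, and $|I|,|J|\le\alpha n$.

(b) The error $\Delta=M-Z$ has two decompositions

$$\Delta=F_1+LE_1=F_2+E_2R^\top, \tag{2.9}$$

where the rows of $F_1$ lie in the row space of $M$, the columns of $F_2$ lie in its column space, and $F_1,F_2,E_1,E_2$ have Frobenius norm at most $\varepsilon$.

In the next three lemmas, the state is valid at scale $\varepsilon$ and $\eta\le\sqrt\theta\,\varepsilon$. By (M2) and (2.3), this implies

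$$\|\Delta\|_{\rm F}\le3\varepsilon,\qquad\|B-Z\|_\Omega\lesssim\varepsilon. \tag{2.10}$$

The first lemma says that the badly estimated rows which the algorithm overlooks carry little error in total.

**LEMMA 2.6.** *Let $I'=\{i\notin I:\ \|e_i^\top\Delta\|^2>9\varepsilon^2/(\theta\alpha n)\}$. Then $\|D_{I'}\Delta\|_{\rm F}\lesssim\sqrt\theta\,\varepsilon$.*

*Proof.* By (2.10), $|I'|\le\theta\alpha n$. Since $I'$ is disjoint from $\mathcal H(Z)$,

$$\|D_{I'}(B-Z)\|_\Omega^2\le2\theta\|B-Z\|_\Omega^2\lesssim\theta\varepsilon^2. \tag{2.11}$$

Use the transpose of Lemma 2.3 to split the observed positions in the rows $I'$ into $A_1$, with at most $\beta d$ per column, and $A_2$, with at most $8$ per row.

Put $X=E_2R^\top$. On $\Omega$ we have $X=(B-Z)-\Xi-F_2$, and (M3) gives $\|F_2\|_{A_1}\le\sqrt\theta\,\varepsilon$. With (2.11), this yields $\|X\|_{A_1}\lesssim\sqrt\theta\,\varepsilon$. The transpose of (2.3) gives $\|X\|_{A_2}\le4\sqrt\theta\,\varepsilon$. Since $I'$ is also disjoint from $\mathcal I(R)$,

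$$\|D_{I'}X\|_{\rm F}^2\le\|D_{I'}X\|_\Omega^2+10\theta\|E_2\|_{\rm F}^2\lesssim\theta\varepsilon^2 .$$

Finally, $\|D_{I'}F_2\|_{\rm F}^2\le2\theta\varepsilon^2$ by the transpose of (2.2). As $\Delta=F_2+X$, the lemma follows. $\square$

**LEMMA 2.7.** *The matrix $W$ computed in step 4 satisfies*

$$\|D_{I^c}(W-M)D_{J^c}\|_{\rm F}\lesssim\sqrt\theta\,\varepsilon,\qquad\|W-M\|_{\rm F}\lesssim\varepsilon. \tag{2.12}$$

*Proof.* We first exhibit a good feasible point of (2.6). Let

$$G^*=D_{(I\cup I')^c}\,\Delta VV^\top,\qquad E^*=E_1-E_1VV^\top .$$

Then $\|E^*\|_{\rm F}\le\varepsilon$, $\|G^*\|_{\rm F}\le3\varepsilon$ and $\|G^*\|_*\le3\sqrt\nu\,\varepsilon$.

Each row $g$ of $G^*$ lies in the row space of $M$ and satisfies $\|g\|^2/h^2\le\alpha n/\kappa$. Hence at most $\alpha n$ of its entries exceed $h$ in absolute value. By (M2), at most $\kappa p\|g\|^2/h^2\le\beta d$ of these entries are observed. Thus (2.2) and (M3) give

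$$\|G^*-[G^*]_h\|_{\rm F}^2\le18\theta\varepsilon^2,\qquad\|G^*-[G^*]_h\|_\Omega^2\le9\theta\varepsilon^2,$$

so $(G^*,E^*)$ is feasible.

The first decomposition in (2.9) gives $\Delta-\Delta VV^\top=LE^*$. Therefore

$$D_{I^c}(\Delta-G^*-LE^*)=D_{I'}\Delta VV^\top . \tag{2.13}$$

By Lemma 2.6 and (M2), the right side is $\lesssim\sqrt\theta\,\varepsilon$ in both $\|\cdot\|_{\rm F}$ and $\|\cdot\|_\Omega$. The objective of (2.6) is consequently $\lesssim\theta\varepsilon^2$ at $(G^*,E^*)$, and hence also at the computed point $(G,E)$. Define

$$Y=D_{I^c}(G-G^*)D_{J^c},\qquad X=D_{I^c}L(E-E^*)D_{J^c},\qquad\bar Y=[Y]_{2h}.$$

The triangle inequality gives $\|Y+X\|_\Omega\lesssim\sqrt\theta\,\varepsilon$. Entrywise,

$$|Y-\bar Y|\le|G-[G]_h|+|G^*-[G^*]_h|,$$

so $Y-\bar Y$ is at most $10\sqrt\theta\,\varepsilon$ in both norms. In particular,

$$\|\bar Y+X\|_\Omega\lesssim\sqrt\theta\,\varepsilon. \tag{2.14}$$

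We now pass from the observed entries to all entries. Since $hn\ge3\varepsilon$, we have

$$\|Y\|_*\le6\sqrt\nu\,\varepsilon\le2hn\sqrt\nu,\qquad\|X\|_*\le2\sqrt{2\nu}\,\varepsilon\le(h/\theta)n\sqrt\nu .$$

Also $\delta h^2n^2=9\kappa\theta^2\varepsilon^2$. Hence (P3) gives

$$|q(\bar Y,\bar Y)|\le36\kappa\theta^2\varepsilon^2,\qquad|q(\bar Y,[X]_{h/\theta})|\le18\kappa\theta\varepsilon^2 .$$

The entrywise bound $|\bar Y_{ij}|\,|X_{ij}-[X_{ij}]_{h/\theta}|\le2\theta X_{ij}^2$, together with (2.3), gives

$$|q(\bar Y,X-[X]_{h/\theta})|\le2\theta\big(\|X\|_\Omega^2+\|X\|_{\rm F}^2\big)\lesssim\theta\varepsilon^2 .$$

All nonzero columns of $X$ have indices outside $\mathcal J(L,I)$. By (2.5),

$$q(X,X)\ge-10\theta\|E-E^*\|_{\rm F}^2\ge-40\theta\varepsilon^2 .$$

Combining these estimates with (2.14), we find

$$\|\bar Y+X\|_{\rm F}^2=\|\bar Y+X\|_\Omega^2-q(\bar Y,\bar Y)-2q(\bar Y,X)-q(X,X)\lesssim\theta\varepsilon^2 .$$

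Thus $\|Y+X\|_{\rm F}\lesssim\sqrt\theta\,\varepsilon$. By (2.7) and (2.13),

$$D_{I^c}(W-M)D_{J^c}=Y+X-D_{I'}\Delta VV^\top D_{J^c},$$

which proves the first bound. Outside $I^c\times J^c$ we have $W-M=-\Delta$, so the second follows from (2.10). $\square$

The factor subproblems extend this accuracy to the rows $I$ and the columns $J$.

**LEMMA 2.8.** *Every matrix $L_+$ computed in step 6 satisfies $\|M-L_+M\|_{\rm F}\lesssim\sqrt\theta\,\varepsilon$, and that step ends after $\lesssim\nu/\theta$ solves. The same holds in step 5, with $\|M-MR_+^\top\|_{\rm F}$.*

*Proof.* Let $T\in\mathcal L$ satisfy $TD_I=0$. In the columns $J$, the set $\Omega'$ contains only the positions $A_2(J)$. By (2.3) and (2.12),

$$\|T(W-M)\|_{\Omega'}^2\le2\kappa\|D_{I^c}(W-M)D_{J^c}\|_{\rm F}^2+16\theta\|W-M\|_{\rm F}^2\lesssim\theta\varepsilon^2. \tag{2.15}$$

The matrix $L^*$ of Lemma 2.4 is feasible in (2.8) for every list that can occur. Since $L^*M=M$ and $\|L^*\|_{\rm F}^2\le2\nu$, estimate (2.15) gives $f(L^*)\lesssim\theta\varepsilon^2$. Hence $f(L_+)\lesssim\theta\varepsilon^2$. Applying (2.15) again, now with $T=L_+$, yields

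$$\|M-L_+M\|_{\Omega'}\le\eta+\|B-L_+W\|_{\Omega'}+\|L_+(W-M)\|_{\Omega'}\lesssim\sqrt\theta\,\varepsilon .$$

The rows of $M-L_+M$ lie in the row space of $M$, and $\Omega\setminus\Omega'$ has at most $\beta d$ positions per row. By (M2) and (M3),

$$\|M-L_+M\|_{\Omega'}^2\ge(\kappa^{-1}-\theta)\|M-L_+M\|_{\rm F}^2 .$$

As $\theta\le1/(4\kappa)$, the first claim follows.

To count the solves, let $\hat L$ be the exact minimizer for the current list. By strong convexity, every feasible $T$ satisfies

$$f(T)\ge f(\hat L)+\frac{\theta\varepsilon^2}{\nu}\|T-\hat L\|_{\rm F}^2. \tag{2.16}$$

The solution tolerance therefore gives $\|L_+-\hat L\|_{\rm F}\le\sqrt\theta/2$. If the test returns $S$, then $\|D_S\hat L\|>\frac52\sqrt\theta$. The next exact minimizer satisfies the new constraint, so it is at distance at least $\sqrt\theta/2$ from $\hat L$. By (2.16), the minimum value increases by at least $\theta^2\varepsilon^2/(4\nu)$. This value always lies between $0$ and $f(L^*)\lesssim\theta\varepsilon^2$, so the test fails $\lesssim\nu/\theta$ times.

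The argument for step 5 is the transpose. $\square$

We can now prove the deterministic recovery theorem. Running time counts real arithmetic operations and symmetric eigendecompositions.

**THEOREM 2.9.** *For every $\kappa\ge1$ there is $\theta=\theta(\kappa)>0$ with the following property. Let $\Omega$ be admissible, let $M$ be $(\nu,\kappa,\beta)$-locally regular on $\Omega$, and let $B$ satisfy (2.1). After $k$ iterations of Algorithm 1, $\|Z-M\|_{\rm F}\le3\cdot2^{-k}\varepsilon_0$. The output satisfies*

$$\|Z-M\|_{\rm F}\le3\max\{\eta/\sqrt\theta,\ \tau\}. \tag{2.17}$$

*For fixed $\kappa$, the running time is polynomial in $n$ and $\log(2+\varepsilon_0/\tau)$.*

*Proof.* By (M2), $\|M\|_{\rm F}\le\sqrt\kappa\|M\|_\Omega\le\varepsilon_0$. The initial state is therefore valid, with $F_1=F_2=M$ and $E_1=E_2=0$.

Suppose that the state is valid at scale $\varepsilon$ and that the algorithm does not stop. Then $\eta\le\sqrt\theta\,\varepsilon$, so Lemmas 2.6–2.8 apply. Steps 5 and 6 terminate, and Lemma 2.5 gives condition (a) for the new state.

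For condition (b), use $L_+=L_+D_{I^c}$ and $R_+=R_+D_{J^c}$ to write

$$M-Z_+=(M-L_+M)+L_+\Big[D_{I^c}(M-MR_+^\top)-D_{I^c}(W-M)D_{J^c}R_+^\top\Big].$$

The rows of $M-L_+M$ lie in the row space of $M$. By Lemmas 2.7 and 2.8, both this matrix and the bracket have Frobenius norm at most $C_\kappa\sqrt\theta\,\varepsilon$, where $C_\kappa$ does not depend on $\theta$. The transposed identity gives the second decomposition in (2.9), with the same bounds. We now fix

$$\theta=\min\{1/(4\kappa),\ 1/(4C_\kappa^2)\}.$$

The new state is then valid at scale $\varepsilon/2$. Both error bounds follow by induction, because a valid state has $\|\Delta\|_{\rm F}\le3\varepsilon$.

There are $O(\log(2+\varepsilon_0/\tau))$ iterations. Each solves $\lesssim\nu/\theta\le n$ convex problems and runs at most as many tests. Each feasible set is given by polynomially many convex constraints with polynomial-time separation. It lies between two balls about the origin whose radii have ratio polynomial in $n$; for (2.8) these are balls in the subspace $LD_I=0$. The objective is a convex quadratic, bounded on the feasible set by $n^{O(1)}\varepsilon_0^2$. The ellipsoid method [10] therefore reaches the required accuracy within the stated time. $\square$

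If an output of rank at most $r$ is wanted, a best rank-$r$ approximation of $Z$ has at most twice the error (2.17).

## 3. Random sampling patterns.

In this section $n\ge2$, and $\Omega_0$ contains each position independently with probability $p=d/n$. A *$\gamma$-erasure* of $\Omega_0$ is any subset obtained by deleting at most $\gamma d$ positions from each row and each column.

### 3.1. The universal guarantee.

Besides symmetrization and the Chernoff and bounded differences inequalities [2], we use two standard facts.

- *Contraction* [16, Theorem 4.12]. If the $\sigma_k$ are independent random signs and the $\varphi_k$ are $1$-Lipschitz with $\varphi_k(0)=0$, then for every bounded set $T$,
$$\mathbb E\sup_{t\in T}\Big|\sum_k\sigma_k\varphi_k(t_k)\Big|\le2\,\mathbb E\sup_{t\in T}\Big|\sum_k\sigma_kt_k\Big|.$$
- *Seginer's bound* [19]. For a matrix with i.i.d. centered entries, the expected spectral norm is at most an absolute constant times the expected largest Euclidean norm of a row or column.

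**THEOREM 3.1.** *For every $\kappa\ge1$ there are $C,c>0$ such that the following holds for all $\nu\ge1$ and $\beta\in(0,1]$. Suppose that*

$$d\ge C\beta^{-8}(\nu+\log n),\qquad\gamma=c\beta^4 .$$

*With probability at least $1-n^{-3}$, every $\gamma$-erasure $\Omega$ of $\Omega_0$ is admissible. On this one event, the conclusions of Theorem 2.9 hold simultaneously for every such $\Omega$, every $M$ that is $(\nu,\kappa,\beta)$-locally regular on $\Omega$, and every noise satisfying (2.1).*

*Proof.* Take $\gamma=\delta/2$, which has the stated form and is less than $1/8$. For large $C$ we have $d\ge\max\{32,\nu/\theta,8/\beta\}$.

*(P1).* By Chernoff's inequality, all row and column degrees of $\Omega_0$ lie in $[7d/8,9d/8]$, except with probability at most $4n\exp(-d/200)$. Every $\gamma$-erasure then satisfies (P1).

*(P2).* This property passes to subsets, so it suffices to check $\Omega_0$. A violating set with $m$ positions in exactly $s$ rows and $t\le\alpha n$ columns satisfies $m>\beta ds\ge8s$ and $m>8t$. For given $s,t,m$, the expected number of such sets is at most

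$$\binom ns\binom nt\binom{st}mp^m\le\Big(\frac{\mathrm en}t\Big)^{2\max\{s,t\}}\Big(\frac{\mathrm e\,stp}m\Big)^m\le\Big(\frac{\mathrm en}t\Big)^{m/4}\Big(\frac{\mathrm et}{\beta n}\Big)^m\le100^{-m}.$$

The last step uses $t/n\le10^{-4}\beta^2$. Sum over $s,t\le m$ and $m>\beta d$, and include the transposed pattern. The failure probability is at most $2^{-\beta d}$.

*(P3).* By scaling we may take $a=b=1$. Let $\xi_{ij}$ be the indicator of $(i,j)\in\Omega_0$, and put

$$\Phi=\sup_{\|X\|_*,\|Y\|_*\le n\sqrt\nu}\ \Big|\sum_{i,j}\Big(\frac{\xi_{ij}}p-1\Big)[X_{ij}]_1[Y_{ij}]_1\Big| .$$

Symmetrization replaces $\xi_{ij}/p-1$ by $\sigma_{ij}\xi_{ij}/p$, at the cost of a factor $2$ in $\mathbb E\Phi$. Condition on $\xi$ and write $uv=(u+v)^2/4-(u-v)^2/4$. The function $t^2/4$ is $1$-Lipschitz on $[-2,2]$. Apply contraction to it, separate $X$ from $Y$ by the triangle inequality, and apply contraction to the clipping. With absolute constants $C_1,C_2$, this gives

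$$\mathbb E\Phi\le\frac{C_1}p\,\mathbb E\sup_{\|X\|_*\le n\sqrt\nu}\Big|\sum_{i,j}\sigma_{ij}\xi_{ij}X_{ij}\Big|=\frac{C_1n\sqrt\nu}p\,\mathbb E\big\|(\sigma_{ij}\xi_{ij})\big\|\le C_2n^2\sqrt{\frac\nu d}.$$

The last step uses Seginer's bound and the fact that the expected maximum degree is $O(d)$ when $d\ge\log n$. For large $C$, we get $\mathbb E\Phi\le\delta n^2/4$.

Changing one $\xi_{ij}$ changes $\Phi$ by at most $1/p$. Hence $\Phi\le\delta n^2/2$, except with probability at most $\exp(-\delta^2d^2/8)$. A $\gamma$-erasure removes at most $\gamma dn$ positions, so it changes each sum by at most $\gamma dn/p=\delta n^2/2$. This proves (P3).

For large $C$, the three failure probabilities sum to at most $n^{-3}$. $\square$

### 3.2. Random singular subspaces.

We next show that typical matrices are locally regular with absolute constants. If $G$ is a $k\times r$ standard Gaussian matrix, then with probability at least $1-2\exp(-t^2/2)$,

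$$(\sqrt k-\sqrt r-t)\|z\|\le\|Gz\|\le(\sqrt k+\sqrt r+t)\|z\|\qquad\forall z\in\mathbb R^r; \tag{3.1}$$

see [9].

**COROLLARY 3.2.** *There are absolute constants $C,\gamma>0$ with the following property. Let $\mathcal U,\mathcal V\subset\mathbb R^n$ be uniformly random $r$-dimensional subspaces, independent of $\Omega_0$, and let $C(r+\log n)\le d\le n$. With probability at least $1-n^{-2}$, Algorithm 1, with suitable parameters, returns $Z$ with*

$$\|Z-M\|_{\rm F}\le C\max\{\eta,\tau\}$$

*for every $M$ with columns in $\mathcal U$ and rows in $\mathcal V$, every $\gamma$-erasure $\Omega$ of $\Omega_0$, and every noise satisfying (2.1).*

*Proof.* Take $\kappa=4$ and $\theta=\theta(4)$. Condition on a pattern $\Omega_0$ with all degrees in $[7d/8,9d/8]$. Write $\mathcal V$ as the range of an $n\times r$ Gaussian matrix $G$.

Apply (3.1) with $t=4\sqrt{\log n}$ to $G$, to each of its rows, and to each submatrix with rows in $(\Omega_0)_i$. For large $C$, the singular values of $G$ are within $1\%$ of $\sqrt n$. Moreover, (M1) holds with $\nu=C_3(r+\log n)$ for an absolute $C_3$, and

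$$\tfrac12p\|x\|^2\le\|D_{(\Omega_0)_i}x\|^2\le2p\|x\|^2\qquad(x\in\mathcal V). \tag{3.2}$$

Each $(\Omega_0)_i$ has at most $(2\mathrm e/\beta)^{\beta d}$ subsets $S$ of size at most $\beta d$. By (3.1) and a union bound, except with probability $O(n^{-7})$, all of them satisfy

$$\|D_SG\|\le\sqrt{\beta d}+\sqrt{2\beta d\log(2\mathrm e/\beta)}+\sqrt r+4\sqrt{\log n}.$$

Choose first a small absolute $\beta$ and then a large $C$, so that the right side is at most $0.9\sqrt{\theta d}$. This gives (M3).

Let $\gamma\le\beta$ be as in Theorem 3.1. After any $\gamma$-erasure, (3.2) and (M3) give (M2), because $1/2-\theta\ge1/4$. The same argument applies to $\mathcal U$. After enlarging $C$, Theorem 3.1 completes the proof. $\square$

The order $n(r+\log n)$ is optimal for uniform sampling. Rank-$r$ matrices have $r(2n-r)$ degrees of freedom, and order $n\log n$ samples are needed to meet every row [7]. The linear dependence on $\eta$ is optimal as well. If $M\ne0$ and $t=\eta/\|M\|_\Omega$, the locally regular matrices $(1\pm t)M$ are consistent with the same data, and their distance is at least $2\eta/\sqrt\kappa$.

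### 3.3. Necessity of local spread.

Some lower bound as in (M2) is needed for (1.1) to have a unique solution. If a nonzero $x$ in the row space vanishes on $\Omega_i$, then $M+e_ix^\top$ has the same observed entries and no larger rank.

The role of (M3) is less evident. The next result shows that without it, even uniqueness within the class fails up to degree $r^2$, which is the order appearing in [1].

**PROPOSITION 3.3.** *There is an absolute constant $C$ with the following property. Suppose that $r\ge C\log n$ and $Cr\le d\le\min\{r^2,n/2\}$. With probability at least $1-n^{-2}$, there are two distinct rank-$r$ matrices that agree on $\Omega=\Omega_0$ and whose row and column spaces satisfy (M1) and (M2) with $\nu=9r$ and $\kappa=4$.*

*Proof.* Let $s=\lfloor1/(2p)\rfloor\ge1/(4p)$. Fix disjoint column sets $J_1,\dots,J_{r-1}$ of size $s$, with union $J$. Then

$$\frac n{8r}\le|J|\le\frac n{2C},\qquad p|J|\ge\frac r8 .$$

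Row $i$ has an observed position in $J_c$ with probability at most $sp\le1/2$. These events are independent over the pairs $(i,c)$. Using one additional independent random variable for each pair, we can therefore define independent uniform signs $X_{ic}$ such that

$$X_{ic}=1\quad\text{whenever }\Omega_i\cap J_c\ne\emptyset. \tag{3.3}$$

Append a column of independent signs to obtain $X\in\mathbb R^{n\times r}$.

Condition on $\Omega^j$ and consider the rows of $X$ indexed by $\Omega^j$. If $j\notin J$, they form a matrix of independent signs. If $j\in J_c$, the same is true except that column $c$ consists of ones. Multiplying the rows by further independent signs preserves the singular values and again gives a matrix of independent signs.

Define $Y\in\mathbb R^{n\times r}$ as follows. Its first $r-1$ columns are independent signs on $J^c$ and vanish on $J$. Its last column is $\sqrt{n/|J|}\,\mathbf 1_J$.

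For sign matrices, (3.1) holds with $\sqrt r+t$ multiplied by an absolute constant [23, Theorem 4.6.1]. Combine this with Chernoff's inequality for $|\Omega^j|$, $|\Omega_i\setminus J|$ and $|\Omega_i\cap J|$. For large $C$, with probability at least $1-n^{-2}$, all the matrices

$$X^\top X/n,\qquad Y^\top Y/n,\qquad X^\top D_{\Omega^j}X/d,\qquad Y^\top D_{\Omega_i}Y/d$$

have their eigenvalues in $[0.9,1.1]$. The rows of $X$ and $Y$ have squared norms at most $8r$. Thus the ranges of $X$ and $Y$ satisfy (M1) and (M2) strictly, with the stated constants.

Let $A\in\mathbb R^{n\times r}$ have columns $\mathbf 1_{J_1},\dots,\mathbf 1_{J_{r-1}},0$, and set

$$M_t=\Big(X+t\sqrt{|J|/n}\;\mathbf 1e_r^\top\Big)(Y-tA)^\top .$$

Since $Ae_r=0$, the term in $t^2$ vanishes. The $(i,j)$ entry of $M_t-M_0$ equals $t(1-X_{ic})$ for $j\in J_c$, and is zero for $j\notin J$. By (3.3), this difference vanishes on $\Omega$. It is nonzero for $t\ne0$, because $X$ has full column rank and so its first two columns are not both $\mathbf 1$. For small $t$, the matrix $M_t$ has rank $r$ and satisfies (M1) and (M2) by continuity. $\square$

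## 4. Conclusion.

Although entry sampling never has the RIP, it gives the same kind of guarantee on the class of locally regular square matrices. For fixed regularity constants, one random pattern of $O(n(\mu r+\log n))$ entries serves the whole class. Algorithm 1 converges linearly from zero to the true matrix, up to a constant multiple of the noise bound, even after a small constant fraction of the samples in each row and column has been erased. Proposition 3.3 shows that the local spread condition cannot simply be omitted.

The contribution is theoretical. The constants are large, the subproblems are much more expensive than the steps in [20] or [15], and we report no numerical experiments. We also make no claim about the original iteration of [20]. It remains open whether a first-order method has the same guarantee, and whether admissible patterns of this size can be constructed explicitly.
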